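\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\e}{\mathrm e}
\newcommand{\dz}[1]{[\![#1]\!]}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\grad}{grad}

\begin{document}
\title[Quantitative nondegeneracy of tensor eigenvectors]{Quantitative nondegeneracy of eigenvectors and singular vector tuples of subgaussian random tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove quantitative nondegeneracy theorems for tensors whose entries may be discrete. Fix an order $k\geq3$. Add i.i.d.\ centered subgaussian noise of variance one, such as random signs, to a real $n\times\dots\times n$ tensor of spectral norm $O(\sqrt n)$; the model is symmetric for Z-eigenvectors and nonsymmetric for singular vector tuples. For large $n$ we show: (i) with probability at least $1-e^{-cn}$, all eigenvectors, Z-eigenvectors and singular vector tuples, including the complex ones, are nondegenerate, and they remain so under every real perturbation of size $e^{-Cn}$ in the model; (ii) on this event the Hessians at all real critical points have inverses of norm at most $e^{Cn}$, and a global error bound holds; (iii) at the best rank one approximation the Hessian has condition number $O(n/t)$ with probability $1-O(t+n^{-(k-2)/3})$.
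\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
The eigenvectors and singular vector tuples of Lim \cite{L-05} and Qi \cite{Q-05} underlie the spectral theory and the rank one approximation of tensors. How fast an algorithm approaches one of them is decided by second order information. Hu and Li \cite{HL-18} proved that almost every tensor has only nondegenerate singular vector tuples, and deduced $R$-linear convergence of the higher order power method. Hu \cite{H-21} obtained nondegeneracy of singular vector tuples, Z-eigenvectors and eigenvectors for all tensors outside an algebraic hypersurface.

Two things are missing when these theorems are put to use. They do not say how nondegenerate the solutions are, so they give no bound on a rate. Moreover, tensors stored with a fixed precision form a finite set, which a hypersurface may contain entirely. The degrees of the hypersurfaces are exponential in the dimension $n$; for E-eigenvectors of order $k$ the degree is $n(n-1)(k-1)^{n-1}$ \cite{ASS-17}. The Schwartz--Zippel lemma therefore needs on the order of $n$ random bits in every entry, while estimates for volumes of tubes \cite{BCL-08} need a density.

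We show that one random bit per entry settles both points. For a fixed order $k\geq 3$ and large $n$, a special case of our result is
\[
\begin{array}{c}
\textbf{All but an exponentially small fraction of the $n\times\dots\times n$ sign tensors are at distance}\\
\textbf{at least $e^{-Cn}$ from every real tensor with a degenerate eigenvector or singular vector tuple.}
\end{array}
\]
The same holds for symmetric tensors and their Z-eigenvectors. The main result, Theorem~\ref{thm:main}, allows any centered subgaussian noise of variance one, added to any tensor of spectral norm $O(\sqrt n)$. It covers all complex solutions, and it also excludes any prescribed polynomial relation among their eigenvalues or singular values. It yields a lower bound $e^{-Cn}$ for the moduli of the Hessian eigenvalues at all critical points, and a global error bound (Theorem~\ref{thm:hessian}). At the best rank one approximation the bound improves to a polynomial one, with a polynomially small failure probability (Theorem~\ref{thm:best}).

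For symmetric matrices, nondegeneracy of all eigenvectors means simplicity of the spectrum. For discrete entries this was proved by Tao and Vu \cite{TV-17} and made quantitative in \cite{NTV-17,CJMS-24}. In higher degree, the closest work we know is that of Nguyen \cite{N-16} and of Erg\"ur, Paouris and Rojas \cite{EPR-19} on the conditioning of real zeros of systems of independent random forms. Kozma and Zeitouni \cite{KZ-13} and Ono and Swaminathan \cite{OS-26} treat sign coefficients in the opposite regime, with fixed dimension and growing degree. Z-eigenvectors are also the critical points of spherical spin glasses, whose Morse property is obtained in \cite[Lemma~D.1]{K-26} for absolutely continuous disorder. We know of no earlier proof that the Z-eigenvectors or singular vector tuples of a random sign tensor are all nondegenerate with probability tending to one.

We follow the plan of Rudelson and Vershynin \cite{RV-08,RV-09}: exclude nearly sparse vectors, then arithmetically structured vectors, and apply Fourier analysis to the rest. Tensors bring two new difficulties. First, there are exponentially many solutions and the equations share their coefficients. We need a small ball estimate for all equations at once, at exponentially small scales, and we cannot lose even one power of the radius. It is obtained by differentiating Fourier frequencies along integer vectors. Second, complex solutions may nearly collide with each other or with their conjugates. We treat all collisions together by viewing several solutions as one solution over a finite dimensional algebra.

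Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:smallball} proves the small ball estimate, and Section~\ref{sec:config} shows that solutions satisfy its hypotheses. The main theorem is proved in Section~\ref{sec:main}. Its consequences are drawn in Sections~\ref{sec:singular} and \ref{sec:eigen}, and Section~\ref{sec:final} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
Fix $k\geq3$. We write $|\cdot|$ for the Euclidean norm of any array, and $\|\A\|$ for the spectral norm, the maximum of $\langle\A,x^1\otimes\dots\otimes x^k\rangle$ over real unit vectors. The distance from an array to the integer arrays is $\dz{\cdot}$. For a polynomial, $|\cdot|$ and $\dz{\cdot}$ refer to its coefficients. Put $\e(t)=\exp(2\pi\sqrt{-1}\,t)$, and let $x^{[p]}$ be the entrywise $p$th power of $x$.

Given $\A\in\otimes^k\C^n$ and $x=(x^1,\dots,x^k)$, let $\A_j(x)$ be the vector obtained by contracting $\A$ with $x^{j'}$ in every slot $j'\neq j$. We study the system
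\begin{equation}\label{eq:system}
\A_j(x)=\lambda_j\,(x^j)^{[p]},\qquad j=1,\dots,q,
\end{equation}
in three cases:
\begin{itemize}
\item[(S)] $\A$ is symmetric, $q=1$, $x^1=\dots=x^k$, and $p\geq1$ is a fixed integer;
\item[(N)] the same, without symmetry of $\A$;
\item[(T)] no symmetry is imposed, $q=k$ and $p=1$.
\end{itemize}
A \textit{solution} is a point of $\mathbb P:=(\C\mathbb P^{n-1})^q$ satisfying \eqref{eq:system} for some $\lambda_j$. In (S) and (N), $p=1$ gives the E-eigenvectors, of which the real ones are the Z-eigenvectors, and $p=k-1$ gives Qi's eigenvectors. Case (T) gives the singular vector tuples.

\begin{definition}[Nondegenerate Solutions]\label{def:nondeg}
A solution $x$ is degenerate along $v=(v^1,\dots,v^q)$, where $v^j\notin\C x^j$ for some $j$, if $(x+tv,\lambda+t\lambda')$ satisfies \eqref{eq:system} modulo $t^2$ for some $\lambda'$. It is nondegenerate if there is no such $v$. It is isotropic if $\sum_i(x^j_i)^{p+1}=0$ for some $j$. Otherwise it can be scaled so that all these sums equal $1$; the $\lambda_j$ then coincide, and are called a value of the solution.
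\end{definition}
A solution has finitely many values. For a real solution of (T), or of (S) with $p=1$, one may take $v^j\perp x^j$. Nondegeneracy then says that the Riemannian Hessian of $\langle\A,x^1\otimes\dots\otimes x^k\rangle$ on $(\mathbb S^{n-1})^q$ is nonsingular, as in \cite{H-21}.

\begin{definition}[The Random Model]\label{def:model}
Fix $\Lambda\geq0$ and a real subgaussian variable $\xi$ with mean zero and variance one. Let $\A=\mathcal M+\mathcal W$, where $\mathcal M$ is a deterministic real tensor with $\|\mathcal M\|\leq\Lambda\sqrt n$ and the entries of $\mathcal W$ are independent copies of $\xi$. In case (S) both tensors are symmetric, and the entries with $i_1\leq\dots\leq i_k$ are the independent ones.
\end{definition}
The letter $\A'$ always denotes a real tensor, symmetric in case (S). Positive constants $C,c$ may change from line to line. They depend only on $k,p,\Lambda,\xi$ and on the fixed objects $r,\rho,\alpha,\Phi$ introduced below, and ``bounded'' means at most $C$. Constants $C',c'$ may depend on further parameters, which we specify. The dimension is always large in terms of all fixed parameters.

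An \textit{$\epsilon$-cell} is a cube of the grid with mesh $\epsilon$. In dimension at most $Cn$, a ball of radius $C\sqrt n$ meets at most $C^n$ unit cells, and $|z|\leq C\sqrt n$ implies $\prod_i(1+|z_i|)\leq C^n$. We also use the following facts.
\begin{itemize}
\item[(F1)] $\E\|\mathcal W\|\leq C\sqrt n$ and $\Pr(\|\mathcal W\|>C\sqrt n)\leq e^{-n}$. This is the net argument of \cite[Proposition~2.3]{RV-09}, with $k$ nets in place of two.
\item[(F2)] If $\xi_i$ are independent copies of $\xi$ and $a$ is a complex unit vector, then $\Pr(|\sum a_i\xi_i-z|\geq c)\geq c$ for all $z$, by the Paley--Zygmund inequality \cite[Lemma~3.2]{RV-09}.
\item[(F3)] Esseen's inequality \cite[Lemma~3.4]{RV-09}: for a random vector $Y\in\R^h$,
\[
\sup_y\Pr(|Y-y|\leq\epsilon\sqrt h)\leq(C\epsilon)^h\int_{|\psi|\leq\sqrt h/\epsilon}|\E\,\e(\psi\cdot Y)|\,d\psi .
\]
\item[(F4)] Given $r$ complex valued linear functionals on a Euclidean space, there is a unit vector at which each has modulus at least $c$ times its norm. A random unit vector in the span of their real and imaginary parts works with positive probability.
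\item[(F5)] Given at most $n$ vectors $y_i\in\R^r$ and a fixed $\eta\in(0,1)$, there is a set $T$ of at most $\eta n$ indices with $\sum_{i\in T}\psi(y_i)^2\geq c\eta\sum_i\psi(y_i)^2$ for all linear $\psi$. Indeed, move into $T$, $\lfloor\eta n/r\rfloor$ times, a basis of maximal volume of the span of the remaining vectors. By Cramer's rule, a vector left over is a combination of each of these bases with coefficients in $[-1,1]$.
\end{itemize}

\section{Small Ball Probabilities}\label{sec:smallball}
In this section $\cS$ is a symmetric tensor of order $k$ and dimension $m$, equal to a deterministic tensor plus symmetric noise as in Definition~\ref{def:model}. Fix $\rho$. For $X\in\R^{m\times\rho}$ with rows $X_i$, the \textit{jet} $J_\cS(X)$ has the components
\[
J_i=m^{-(k-1)/2}\sum_{i_2,\dots,i_k}s_{ii_2\dots i_k}X_{i_2}\otimes\dots\otimes X_{i_k}\in\operatorname{S}(\otimes^{k-1}\R^\rho)\cong\R^b,\qquad i=1,\dots,m.
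\]
If $X$ has rank $\rho$, the image of $\cS\mapsto J_\cS(X)$ is
\begin{equation}\label{eq:image}
F=\Big\{J:\ \sum_iX_i\otimes J_i\ \text{is symmetric}\Big\},\qquad h:=\dim F=(m-\rho)b+\tbinom{\rho+k-1}{k}.
\end{equation}
This is seen in a basis of $\R^m$ that starts with the columns of $X$. Note that $h\geq m$ and $mb-h\leq C$. If $\|\cS\|,|X|,|X'|\leq C\sqrt m$, multilinearity gives
\begin{equation}\label{eq:lip}
|J_\cS(X)|\leq C\sqrt m,\qquad |J_\cS(X)-J_{\cS'}(X')|\leq C|X-X'|+C|\cS-\cS'|.
\end{equation}

\begin{definition}[Spread and Nonresonance]
The matrix $X$ is $\alpha$-spread if $|X|^2\leq m/\alpha$ and, for every linear functional $\phi$, at least $\alpha m$ rows satisfy $|\phi(X_i)|\geq\alpha|\phi|$. It is $(L,D)$-nonresonant if, whenever $|\phi|\leq D$ and $t$ is an integer with $1\leq t\leq\frac1{10}\log m$, at most $Lm/t$ of the numbers $\phi(X_i)$ are within $e^{-t}$ of a nonzero integer.
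\end{definition}
Nonresonance is a variant of the least common denominator of \cite{RV-08}. For the rest of the section, $K,L\geq1$ are fixed, and $X$ is $\alpha$-spread and $(L,D)$-nonresonant with $m^{-1/10}\leq D\leq e^{Km}$. Primed constants may depend on $K$ and $L$. It is essential that unprimed ones do not.

\begin{lemma}[Multilinear Forms]\label{lem:multi}
The rows can be renumbered so that the following holds. For each fixed $\eta\in(0,1]$ there is $\delta_\eta>0$, depending also on $L$, such that
\[
\sum_{i_1<\dots<i_j\leq l}\dz{\psi(X_{i_1},\dots,X_{i_j})}^2\geq c\,l^j\min(|\psi|,\delta_\eta)^2
\]
for $1\leq j\leq k$, $\eta m/2\leq l\leq m$ and all $j$-linear forms $\psi$ on $\R^\rho$ with $|\psi|\leq cD$.
\end{lemma}
\begin{proof}
Fewer than $\alpha m/2$ rows have $|X_i|^2>2/\alpha^2$. As long as fewer than $\alpha m/2$ of the other rows have been used, any proper subspace is at distance at least $\alpha$ from an unused one. So we can select greedily $cm$ disjoint bases of $\R^\rho$, each with bounded rows and determinant of modulus at least $\alpha^\rho$. Number these rows first, basis by basis. The first $l$ rows then contain $j$ consecutive groups of at least $c_*l$ bases each, with $c_*\geq c$.

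Choose one basis from each of the first $j-1$ groups. We can pick a row in each so that $\phi=\psi(X_{i_1},\dots,X_{i_{j-1}},\cdot)$ satisfies $c|\psi|\leq|\phi|\leq D$. Let $t=\lceil4L/(c_*\eta)\rceil$ and $\delta_\eta=e^{-t}$. At least half of the bases in the last group have no row with $\phi(X_i)$ within $\delta_\eta$ of a nonzero integer. Each of them has a row with $|\phi(X_i)|\geq c|\phi|$, and hence with $\dz{\phi(X_i)}\geq\min(c|\phi|,\delta_\eta)$. Sum over all choices of bases.
\end{proof}

Let $U$ be the column space of $X$. For variables $z=(z_1,\dots,z_m)$ put $\tau=m^{-1/2}X^{\mathsf T}z$. The singular values of $m^{-1/2}X$ lie in $[c,C]$. Also, the coefficient norm of a form in $z$ is comparable to the orthogonally invariant norm of its symmetric tensor. Let $w$ be a form of degree $j\leq k$ in $\tau$, viewed as a form in $z$. Lemma~\ref{lem:multi}, applied to its squarefree monomials, gives
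\begin{equation}\label{eq:pure}
\dz w\geq c\min(|w|,\delta_1m^{j/2})\qquad\text{if }|w|\leq cDm^{j/2}.
\end{equation}
For $j=1$ this applies to all $u\in U$ with $|u|\leq\Delta:=cD\sqrt m$. Note that $\Delta\geq cm^{2/5}$.

The next lemma is a transference statement in the spirit of Banaszczyk \cite{B-93}.
\begin{lemma}[Integer Directions]\label{lem:integer}
Let $a\perp U$ be a unit vector and let $H_1,H_2$ be positive semidefinite $m\times m$ matrices. There is $g\in\mathbb Z^m$ with
\[
|g\cdot a|\geq1,\qquad|P_Ug|\leq C/\Delta,\qquad g^{\mathsf T}H_ig\leq C'\operatorname{tr}H_i\quad(i=1,2),
\]
where $P_U$ is the orthogonal projection onto $U$.
\end{lemma}
\begin{proof}
Let $M\geq2$ be an integer, large in terms of $K$ and $L$. Let the $g_i+M$ be independent binomial variables with parameters $2M$ and $\frac12$. Then
\[
\varphi(u):=\E\,\e(g\cdot u)=\prod_i\cos^{2M}(\pi u_i)\leq\exp(-M\dz u^2).
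\]
Fix a smooth radial function $0\leq\omega_0\leq1$ on $U\cong\R^\rho$, supported in the unit ball, with $\omega_0(0)=1$ and nonnegative Fourier transform. Put $\omega(u)=\omega_0(u/\Delta)$, and reweight the law of $g$ by $\int_U\omega(u)\e(g\cdot u)\,du\geq 0$. The new expectation satisfies
\[
\tilde\E\,\e(g\cdot y)=Z_0^{-1}\int_U\omega(u)\varphi(u+y)\,du,\qquad Z_0=\int_U\omega\varphi\geq cM^{-\rho/2}.
\]
By \eqref{eq:pure} and the choice of $M$,
\begin{equation}\label{eq:mass}
\int_{u\in U,\,|u|\leq\Delta}e^{-M\dz u^2/8}\,du\leq CM^{-\rho/2}+C\Delta^\rho e^{-cM\delta_1^2m}\leq CZ_0 .
\end{equation}

Multiplying the weight by $-4\pi^2|P_Ug|^2$ replaces $\omega$ by its Laplacian, which is $O(\Delta^{-2})$. So $\tilde\E|P_Ug|^2\leq C\Delta^{-2}$ by \eqref{eq:mass}. Direct differentiation gives
\[
-\Hess\varphi\preceq2\pi^2M\varphi\operatorname{diag}(\cos^{-2}\pi u_i)\preceq2\pi^2M\varphi^{1/2}I,
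\]
so \eqref{eq:mass} also gives $\tilde\E\,gg^{\mathsf T}\preceq CMI$. By Markov's inequality, each of the three upper bounds in the lemma fails with probability at most $1/20$.

Now take $y=c_1a$ with a small constant $c_1\leq1/6$. If $u\in U$ and $|u|\leq1/4$, then $\dz{u+y}^2=|u|^2+c_1^2$. If $1/4<|u|\leq\Delta$, then $\dz u\geq2c_1$ by \eqref{eq:pure}, so $\dz{u+y}\geq\dz u/2\geq c_1$. In both cases $\dz{u+y}^2\geq c_1^2/2+\dz u^2/8$. Hence
\[
\tilde\E\cos(2\pi g\cdot y)\leq Ce^{-Mc_1^2/2}\leq1/4 .
\]
It follows that $|g\cdot y|>1/6$ with probability at least $1/6>3/20$.
\end{proof}

Let $E$ be the space of forms $\sum_iz_i\psi_i(\tau)$, where the $\psi_i$ are forms of degree $k-1$. Its dimension grows with $m$, and yet a version of \eqref{eq:pure} holds on it.
\begin{lemma}[Distance to Integer Forms]\label{lem:distance}
There is $\kappa\in(0,1)$, depending on $K$ and $L$, such that $\dz\Theta\geq\kappa\min(|\Theta|,m)$ for all $\Theta\in E$ with $|\Theta|\leq m^{3/4}D$.
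\end{lemma}
\begin{proof}
Write $\Theta=\Theta_0(\tau)+\sum_\beta(\zeta_\beta\cdot z)\tau^\beta$, where $\tau^\beta$ runs over the $b$ monomials of degree $k-1$ and $\zeta_\beta\perp U$. With $\zeta=\max|\zeta_\beta|$, the norm $|\Theta|$ is comparable to $|\Theta_0|+\zeta$. Let $\Theta-\mathcal E$ have integer coefficients, with $|\mathcal E|=\dz\Theta=:d$. We may assume $d\leq\kappa m$.

Suppose $\zeta>0$. Apply Lemma~\ref{lem:integer} with $a$ parallel to the longest $\zeta_\beta$, and with the quadratic forms $\sum_\beta(\zeta_\beta\cdot g)^2$ and $|\partial_g\mathcal E|^2$. Their traces are at most $C\zeta^2$ and $Cd^2$. We have
\[
\partial_g\Theta=w+\partial_{P_Ug}\Theta,\qquad w=\sum_\beta(\zeta_\beta\cdot g)\tau^\beta,\qquad c\zeta\leq|w|\leq C'\zeta .
\]
Since $g$ is integral, $\partial_g(\Theta-\mathcal E)$ has integer coefficients. Therefore
\[
\dz w\leq C'd+C|\Theta|/\Delta\leq C'\kappa m+Cm^{1/4}.
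\]
The form $w$ has degree $k-1\geq2$ and $|w|\leq C'm^{3/4}D$, so \eqref{eq:pure} applies. For small $\kappa$ it gives $\zeta\leq C'd+C|\Theta|/\Delta$. This bound is trivial if $\zeta=0$.

Next, $\dz{\Theta_0}\leq d+C\zeta$, and \eqref{eq:pure} gives $|\Theta_0|\leq C(d+\zeta)$ in the same way. Thus $|\Theta|\leq C'd+C|\Theta|/\Delta$. Since $\Delta\to\infty$, we get $|\Theta|\leq C'd$.
\end{proof}

\begin{proposition}[Small Ball Estimate]\label{prop:smallball}
For $m^{-1/5}/D\leq\epsilon\leq1$ and every $J^0$,
\[
\Pr\big(|J_\cS(X)-J^0|\leq\epsilon\sqrt m\big)\leq C^m\epsilon^h,
\]
where $C$ does not depend on $K$ or $L$.
\end{proposition}
\begin{proof}
Regard $\psi=(\psi_1,\dots,\psi_m)\in\R^{mb}$ as a list of symmetric $(k-1)$-linear forms, and put $\Theta_\psi=\sum_iz_i\psi_i(\tau,\dots,\tau)$. The coefficient of an independent entry of $\cS$ in $\psi\cdot J_\cS(X)$ is the corresponding coefficient of $\Theta_\psi$. The map $\psi\mapsto\Theta_\psi$ is bounded and has kernel $F^\perp$. The decomposition in the previous proof shows that each $\Theta\in E$ has a preimage of norm at most $C|\Theta|$. So $|\psi|\leq C|\Theta_\psi|$ on $F$.

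Let $\bar\xi$ be the difference of two independent copies of $\xi$. Since $|\E\,\e(t\xi)|^2\leq1-8\E\dz{t\bar\xi}^2$,
\[
|\E\,\e(\psi\cdot J_\cS(X))|\leq\exp\big(-4\E\dz{\bar\xi\,\Theta_\psi}^2\big).
\]
Apply (F3) in $F$. As in \cite[Section~3.1]{RV-09}, condition on $c\leq|\bar\xi|\leq C$, use Jensen's inequality and rescale $\psi$ by $\bar\xi$. Then thicken the domain by the unit ball of $F^\perp$, whose dimension is bounded. It remains to prove
\begin{equation}\label{eq:integral}
\int_\Xi e^{-2c_0\dz{\Theta_\psi}^2}d\psi\leq C^m,\qquad
\Xi=\big\{\psi\in\R^{mb}:|\psi|\leq Cm^{7/10}D,\ |\psi|^2\leq C|\Theta_\psi|^2+1\big\},
\end{equation}
where $c_0>0$ depends only on $\xi$. We bound the two factors $e^{-c_0\dz{\Theta_\psi}^2}$ in different ways. Let $\eta>0$ be small in terms of $K$ and $\kappa$.

For $l>\eta m$, let $H_l$ be the contribution to $\dz{\Theta_\psi}^2$ of the monomials $z_{i_1}\cdots z_{i_{k-1}}z_l$ with $i_1<\dots<i_{k-1}<l$. Such a monomial has the coefficient
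\[
(k-1)!\,m^{-(k-1)/2}\psi_l(X_{i_1},\dots,X_{i_{k-1}})+(\text{terms in }\psi_1,\dots,\psi_{l-1}).
\]
Fix $\psi_1,\dots,\psi_{l-1}$, and let $\psi_l^*$ minimize $H_l$ on the ball $|\psi_l|\leq Cm^{7/10}D$. This ball has volume at most $e^{2Kbm}$. Lemma~\ref{lem:multi} applies to $(k-1)!\,m^{-(k-1)/2}(\psi_l-\psi^*_l)$ because $k\geq3$. With the triangle inequality it gives
\[
H_l\geq c\min\big((l/m)^{k-1}|\psi_l-\psi_l^*|^2,\ \delta_\eta^2\eta^2m^2\big).
\]
Hence the integral of $e^{-c_0H_l}$ over the ball is at most $C(m/l)^C$. Bound the first factor by $\prod_{l>\eta m}e^{-c_0H_l}$, and integrate over $\psi_m,\psi_{m-1},\dots$ in this order. The result is at most $C^m(m^m/m!)^C\leq C^m$.

By Lemma~\ref{lem:distance}, the second factor is at most
\[
C\exp\Big(-c\kappa^2\sum_{l\leq\eta m}|\psi_l|^2\Big)+e^{-c_0\kappa^2m^2}
\]
on $\Xi$. This involves only the remaining variables, and its integral over them is at most
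\[
C(C/\kappa)^{b\eta m}+\exp\big((2Kb\eta-c_0\kappa^2)m^2\big)\leq2^m
\]
by the choice of $\eta$. This proves \eqref{eq:integral}.
\end{proof}

\section{Configurations of Solutions}\label{sec:config}
We first place the three cases in the setting of Section~\ref{sec:smallball}. Let $X^1,\dots,X^k\in\R^{n\times r}$, all equal if $q=1$. In case (S) put $m=n$, $\cS=\A$ and $\mathbf X=X^1$. In the other cases put $m=kn$ and $\mathbf X=\operatorname{diag}(X^1,\dots,X^k)$. Let $\cS$ be the symmetric tensor, indexed by pairs $(j,i)$, with $s_{(1,i_1)\dots(k,i_k)}=a_{i_1\dots i_k}$ and with new copies of $\xi$ as its other independent entries. We call $\A$ the \textit{block} of $\cS$.

\subsection{Normalization}
\begin{lemma}[No Sparse Solutions]\label{lem:sparse}
There is an event $\mathcal G$ of probability at least $1-e^{-cn}$ on which $\|\cS\|\leq C\sqrt n$ and the following holds. If $|\A'-\A|\leq1$ and $x$ is a solution of $\A'$ with all $|x^j|=\sqrt n$, then some $x^j$ has at least $cn$ coordinates of modulus at least $c$.
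\end{lemma}
\begin{proof}
The norm bound follows from (F1); assume it. Suppose that each $x^j$ has fewer than $\gamma n$ coordinates of modulus at least $\gamma$, and collect all these indices in $I$. The vector $n^{-(k-1)/2}\A'_1(x)=\lambda(x^1)^{[p]}$ has norm at most $C\sqrt n$, while $|(x^1)^{[p]}|\geq\sqrt n$. So $|\lambda|\leq C$, and the part of this vector outside $I$ has norm at most $C\gamma\sqrt n$.

The last bound persists if we replace $\A'$ by $\A$, and $x$ by a point $\tilde x$ of a net of tuples supported on $I$ with $|x-\tilde x|\leq C\gamma\sqrt n$. There are at most $\exp(C\gamma\log(1/\gamma)n)$ pairs $(I,\tilde x)$. For a fixed pair, the coordinates of $n^{-(k-1)/2}\A_1(\tilde x)$ outside $I$ are independent. By (F2) their norm is at least $c\sqrt n$, except with probability $e^{-cn}$. Take $\gamma$ small.
\end{proof}

A \textit{configuration} of a real tensor is a conjugation invariant subscheme of $\mathbb P$ of one of two kinds. It is either a finite set of solutions, or a disjoint union of double points $(x,v)$ with $x$ degenerate along $v$. Its real coordinate ring $R$ has a dimension $r$, the \textit{length}, which we keep fixed. The configuration is a single solution of \eqref{eq:system} with entries in $R$.

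\begin{definition}[Data]\label{def:datum}
A datum $(R,X,\lambda)$ consists of a commutative unital algebra structure $R$ on the Euclidean space $\R^r$, vectors $X^1,\dots,X^q\in R^n=\R^{n\times r}$ and elements $\lambda_1,\dots,\lambda_q\in R$, such that:
\begin{enumerate}
\item the structure constants, the unit and the $\lambda_j$ are bounded, and $|X^j|\leq C\sqrt n$;
\item each set $\Omega^j=\{n^{-1/2}\sum_ia_iX^j_i:a\in\R^n,\ |a|\leq1\}$ contains $1$, and each unit vector of $R$ is a bounded linear combination of boundedly many products of $r$ elements of $\bigcup_j\Omega^j$;
\item for each character $\chi:R\to\C$, some $X^j$ has at least $cn$ rows with $|\chi(X^j_i)|\geq c$.
\end{enumerate}
Put $Y^j_{\A'}=n^{-(k-1)/2}\A'_j(X)\in R^n$. The datum solves $\A'$ if $Y^j_{\A'}=\lambda_j(X^j)^{[p]}$ for all $j\leq q$.
\end{definition}
The constants here are those produced by the next lemma. Two observations need only the bounds on the multiplication and the unit. First, list the characters $\chi_1,\dots,\chi_r$ with multiplicity. Multiplication by $a$ has determinant $\prod_i\chi_i(a)$, so
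\begin{equation}\label{eq:inverse}
|a|\leq C\ \text{ and }\ \min_i|\chi_i(a)|\geq c\quad\Longrightarrow\quad|a^{-1}|\leq C .
\end{equation}
Second, each row of $Y_\A=(Y^j_\A)_{j\leq q}$ is obtained from its own component of $J_\cS(\mathbf X)$ by taking a block and multiplying out in $R$. Thus
\begin{equation}\label{eq:mu}
Y_\A=\mu(J_\cS(\mathbf X)),
\end{equation}
where $\mu:\R^{mb}\to\R^{qrn}$ is a bounded linear map. It has a bounded right inverse, since $a=a\cdot1\cdots1$.

\begin{lemma}[Normalization]\label{lem:normal}
On $\mathcal G$, every configuration of length $r$ of a tensor $\A'$ with $|\A'-\A|\leq1$ is represented by a datum that solves $\A'$.
\end{lemma}
\begin{proof}
By (F4) there are real unit vectors $u^j$ with $|u^j\cdot x^j|\geq c|x^j|$ at all points of the configuration. Let $X^j\in R^n$ be the coordinate functions in the affine chart $u^j\cdot x^j=\sqrt n$. Their entries generate $R$, and $\sqrt n\leq|\chi(X^j)|\leq C\sqrt n$ for all characters. Lemma~\ref{lem:sparse} gives (3).

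Put $\mathbf z=n^{-1/2}(X^1,\dots,X^q)\in R^{qn}$, and let $\Omega_d$ be the ellipsoid of all $\langle\mathcal T,\mathbf z^{\otimes d}\rangle$ with $\mathcal T$ real and $|\mathcal T|\leq1$. Then $1\in\Omega^j\subset\Omega_1$ and $\Omega_d\Omega_{d'}\subset\Omega_{d+d'}$, so the $\Omega_d$ increase. In $R\otimes\C$ the product of the ideals $\ker\chi_1,\dots,\ker\chi_r$ is zero. Hence
\[
(\mathbf z-\chi_1(\mathbf z))\otimes\dots\otimes(\mathbf z-\chi_r(\mathbf z))=0 .
\]
Expanding, and using $|\chi_i(\mathbf z)|\leq C$, we get $\Omega_d\subset C\Omega_{d-1}$ for $d\geq r$. So $\Omega_r$ spans $R$, and we take it as the unit ball. The multiplication is bounded because $\Omega_{2r}\subset C\Omega_r$, and $|X^j|^2\leq rn$ because $\Omega_1\subset\Omega_r$. Each element of $\Omega_r$ is a bounded combination of products of $r$ semiaxes of $\Omega_1$, and $\Omega_1\subset\sum_j\Omega^j$. This gives (2).

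It remains to bound the $\lambda_j$ for which $Y^j:=Y^j_{\A'}=\lambda_j(X^j)^{[p]}$. We have $|Y^j|\leq C\sqrt n$. If $p=1$, then $\lambda_j=n^{-1/2}u^j\cdot Y^j$ is bounded. Otherwise $q=1$. By (3), each character $\chi$ has an index $i$ with $|\chi(X^1_i)|\geq c$ and $|X^1_i|,|Y^1_i|\leq C$. By (F4), some bounded real combination $a=\sum a_i(X^1_i)^p$ over these indices satisfies the hypothesis of \eqref{eq:inverse}. Then $\lambda_1=a^{-1}\sum a_iY^1_i$ is bounded.
\end{proof}
These bounds do not deteriorate when points of the configuration approach each other.

\begin{lemma}[Union Bound]\label{lem:union}
Let $0<\epsilon<1$, and let $\mathcal F$ be a deterministic family of data. Suppose that, in each unit cell at distance $z$ from the origin, the possible values of the row $X^j_i$ meet at most $C(1+z)^Cw_{ij}$ of the $\epsilon$-cells. Then the probability that $\mathcal G$ holds and a member of $\mathcal F$ solves some $\A'$ with $|\A'-\A|\leq\epsilon\sqrt n$ is at most
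\[
C^n\epsilon^{-C}\,\Pi\prod_{i\leq n,\,j\leq q}w_{ij},\qquad\text{where }\ \Pi=\sup_{\mathcal F}\,\sup_y\,\Pr\big(\mathcal G,\ |Y_\A-y|\leq C\epsilon\sqrt n\big).
\]
\end{lemma}
\begin{proof}
Classify the data by the $\epsilon$-cells of the structure constants, the $\lambda_j$, the rows $X^j_i$ and the elements $\lambda_j(X^j_i)^p$. Given the first three, the last has at most $C(1+|X^j_i|)^{pr}$ possible cells. Fixing first the unit cells of all rows, we count at most $C^n\epsilon^{-C}\prod w_{ij}$ classes. Choose a representative of each class. If a member solves $\A'$, then by \eqref{eq:lip} and \eqref{eq:mu} its representative satisfies $|Y^j_\A-\lambda_j(X^j)^{[p]}|\leq C\epsilon\sqrt n$ for all $j$.
\end{proof}

\subsection{Spread}
\begin{proposition}[Solutions Are Spread]\label{prop:spread}
There is $\alpha>0$ such that, with probability at least $1-e^{-cn}$, the matrices $X^j$ and $\mathbf X$ are $\alpha$-spread for every datum that solves some $\A'$ with $|\A'-\A|\leq1$.
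\end{proposition}
\begin{proof}
Choose constants $\gamma_0>\gamma_1>\dots>\gamma_{qr}>0$, the first small and each of the others small in terms of its predecessor. Given a datum, take subspaces $V_1,\dots,V_q\subset R$ of least total dimension $d=\sum d_j$ such that, for each $j$, all but at most $\gamma_dn$ rows of $X^j$ are within $\gamma_d$ of $V_j$. If $q=1$, put $V_j=V_1$, $d_j=d_1$ and $\Omega^j=\Omega^1$ for all slots. By Definition~\ref{def:datum}(3), and since most rows are bounded,
\begin{equation}\label{eq:char}
\text{every character has norm at least $c$ on some $V_j$.}
\end{equation}
In particular $d\geq1$. Put $\gamma=\gamma_{d-1}$ and $\epsilon=\gamma_d$. By minimality,
\begin{equation}\label{eq:minimal}
\text{more than $\gamma n$ rows of $X^j$ are farther than $\gamma$ from any given hyperplane of $V_j$.}
\end{equation}
If $d=qr$, this is the assertion. So fix $d<qr$. We show that there are more effective equations than unknowns. Primed constants may depend on $\gamma$ but not on $\epsilon$.

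\textit{Step 1: a covariance bound.} Let $I_0$ be the set of $i$ with $|X^j_i|\leq C'$ for all $j$, where $C'$ is so large that at most $\gamma n/4$ indices are omitted. Apply \eqref{eq:minimal} to $V_j\cap\ker\psi$. At least $\gamma n/2$ indices in $I_0$ satisfy $|\psi(X^j_i)|\geq\frac\gamma2|\psi|_{V_j}|-\epsilon|\psi|$. Hence
\begin{equation}\label{eq:bulk}
\frac1n\sum_{i\in I_0}\psi(X^j_i)^2\geq c'\psi(v)^2-\epsilon^2|\psi|^2\qquad(\psi\in R^*,\ v\in V_j,\ |v|=1).
\end{equation}
Apply (F5) to the rows of each $X^j$, and also to those indexed by $I_0$. Let $T$ be the union of the resulting sets, chosen so that $|T|\leq n/(2qr)$. For $j\leq q$ define
\[
Q_j(\phi)=n^{-(k-1)}\sum\phi\Big(\prod_{j'\neq j}X^{j'}_{i_{j'}}\Big)^2,
\]
where the sum is over the tuples in $T^{k-1}$ with at least one index in $I_0$.

Let $j,j',j''$ be distinct slots, and keep only the tuples with $i_{j'}\in I_0$. In the other slots use (F5) and the Cauchy--Schwarz inequality $\frac1n\sum_i\psi(X_i^l)^2\geq\psi(a)^2$ for $a\in\Omega^l$, taking $a=1$ except in slot $j''$. In slot $j'$ use (F5) and \eqref{eq:bulk}. We obtain
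\begin{equation}\label{eq:cov}
Q_j(\phi)\geq c'\phi(av)^2-C\epsilon^2|\phi|^2\qquad(a\in\Omega^{j''},\ v\in V_{j'},\ |v|=1).
\end{equation}

\textit{Step 2: growth of dimension.} Let $e_j$ be the largest dimension of a subspace of $R^*$ on which $Q_j(\phi)\geq c'|\phi|^2$, for a sufficiently small $c'$. We claim that $\sum_{j\leq q}e_j\geq d+1$. Taking $a=1$ in \eqref{eq:cov} gives $e_j\geq d_{j'}$ for all $j'\neq j$. Since $k\geq3$, this proves the claim unless all $d_j$ are equal.

Suppose they are equal, so that $V_1\neq R$, and let $\theta$ be a small constant. If some $av$ in \eqref{eq:cov}, or some unit vector of $V_{j''}$, is farther than $\theta$ from $V_{j'}$, then $e_j\geq d_{j'}+1$ and the claim follows. Otherwise all $V_j$ are $\theta$-close to $V_1$, and multiplication by any element of $\bigcup\Omega^j$ maps unit vectors of $V_1$ to within $C\theta$ of $V_1$. By Definition~\ref{def:datum}(2),
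\[
\dist(av,V_1)\leq C\theta|a||v|\qquad(a\in R,\ v\in V_1).
\]
By \eqref{eq:char}, (F4) and \eqref{eq:inverse}, there is a unit vector $v\in V_1$ with $|v^{-1}|\leq C$. A unit vector $a\perp V_1$ equals $(av^{-1})v$, so $1\leq C\theta$. This is false for small $\theta$, and the claim is proved.

\textit{Step 3: the probability.} Fix the datum. For $l\notin T$ and $j\leq q$, consider the entries of $\A$ that have $l$ in slot $j$ and a tuple from the sum $Q_j$ in the other slots. Condition on all other independent entries. The rows $(Y^j_\A)_l$ with $l\notin T$ become independent. Each is a constant plus a combination of copies of $\xi$, with coefficients of norm at most $C'n^{-1/2}$ and covariance at least $Q_j$. For large $n$, its characteristic function has modulus at most $e^{-Q_j(\phi)}$ on $|\phi|\leq C/\epsilon$.

By (F3) on the subspace from Step 2, the corresponding projection of this row lies in any $\epsilon$-ball with probability at most $C'\epsilon^{e_j}$. Summing over $\epsilon$-cells gives $\E\exp(-|(Y^j_\A)_l-y|^2/\epsilon^2)\leq C'\epsilon^{e_j}$ for all $y$. Independence and Markov's inequality now give
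\[
\Pi\leq C'^n\epsilon^{(d+1)(n-|T|)}\leq C'^n\epsilon^{(d+1/2)n}.
\]

Split the data into $C^n\epsilon^{-C}$ families by fixing the exceptional rows, and the $V_j$ to accuracy $\epsilon$. In Lemma~\ref{lem:union} we may take $w_{ij}=\epsilon^{-r}$ for exceptional rows and $w_{ij}=\epsilon^{-d_j}$ for the others. The product is at most $\epsilon^{-dn-qr\epsilon n}\leq C^n\epsilon^{-dn}$. The total probability is at most $\epsilon^{-C}(C'\sqrt\epsilon)^n$, which is below $e^{-n}$ if $\epsilon$ is small in terms of $\gamma$.
\end{proof}

\subsection{Nonresonance}
\begin{proposition}[Solutions Are Nonresonant]\label{prop:nonres}
For every $K\geq1$ there is $L$ such that, with probability at least $1-e^{-cn}$, the matrix $\mathbf X$ is $(L,e^{Km})$-nonresonant for every datum that solves some $\A'$ with $|\A'-\A|\leq e^{-2Km}$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:spread} we need only consider spread data. At most $C|\phi|^2m$ rows have $|\phi(\mathbf X_i)|\geq1/2$, so $\mathbf X$ is always $(L,m^{-1/10})$-nonresonant. If the conclusion fails, there is thus $D=2^im^{-1/10}\leq e^{Km}$ such that $\mathbf X$ is $(L,D)$-nonresonant but not $(L,2D)$-nonresonant. Fix $D$ and put $\epsilon=m^{-1/5}/D$.

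By \eqref{eq:mu}, the jets with $|J|\leq C\sqrt n$ and $|\mu(J)-y|\leq C\epsilon\sqrt n$ are covered by $C^n\epsilon^{-(mb-qrn)}$ balls of radius $\epsilon\sqrt m$. Proposition~\ref{prop:smallball} gives $\Pi\leq C^n\epsilon^{qrn-C}$.

There are $j$, $t$ and $\phi$ with $|\phi|\leq2D$ such that $\phi(X^j_i)$ is within $e^{-t}$ of a nonzero integer for all $i$ in a set $I$ of size $\beta n>Ln/t$. This forces $|\phi|\geq c\sqrt\beta$. Fix $j,t,I$ and a functional $\phi_0$ within $1/m$ of $\phi$; this gives $C^n\epsilon^{-C}$ families. Since $|X^j_i|\leq C\sqrt m$ and $e^{-t}\geq m^{-1/10}$, for $i\in I$ the whole $\epsilon$-cell of $X^j_i$ lies in the set $\{y:\dz{\phi_0(y)}\leq2e^{-t}\}$. In a cube of side $3$ this set has volume at most $Ce^{-t}(1+|\phi_0|^{-1})$. So we may take $w_{ij}=\epsilon^{-r}e^{-t}\beta^{-1/2}$ for these rows, and $\epsilon^{-r}$ for all others. The product is at most $C^ne^{-Ln}\epsilon^{-qrn}$.

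Lemma~\ref{lem:union} bounds the probability by $C^n\epsilon^{-C}e^{-Ln}\leq e^{(CK-L)n}$. Choose $L$ large and sum over the $O(Km)$ values of $D$.
\end{proof}

\section{Robust Nondegeneracy}\label{sec:main}
We must exclude three types of configurations:
\begin{itemize}
\item[(a)] one or two isotropic solutions;
\item[(b)] one or two double points at nonisotropic solutions;
\item[(c)] at most $2s$ nonisotropic solutions, the first $s$ of which have values annihilated by a fixed nonzero polynomial $\Phi$ in $s$ variables.
\end{itemize}
Call a list of points or double points \textit{independent} if, for each $j$, all its vectors $x^j$ (and $v^j$) are linearly independent. In the next lemma the tensors are complex, and no invariance under conjugation is required.

\begin{lemma}[Dimension Count]\label{lem:dimension}
For each type, the pairs formed by a tensor and an independent list of that type for it form a constructible set of smaller dimension than the space of tensors.
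\end{lemma}
\begin{proof}
Fix the list and extend its vectors to a basis in each slot, the same basis if $q=1$. The conditions imposed by one member involve only entries with at least $k-1$ indices belonging to that member. Since $k\geq3$, different members involve disjoint sets of entries, and codimensions add. So consider one member, and put $\nu=\dim\mathbb P=q(n-1)$.

The image of $\A\mapsto(\A_j(x))_{j\leq q}$ is $\{(y^j):y^1\cdot x^1=\dots=y^q\cdot x^q\}$, of dimension $\nu+1$. Suppose that exactly $t$ of the $q$ sums $\sum_i(x^j_i)^{p+1}$ vanish. The tuples $(\lambda_j(x^j)^{[p]})$ in the image form a subspace of dimension $\max(1,t)$. So being a solution imposes $\nu+1-\max(1,t)$ conditions, while such points $x$ have $\nu-t$ parameters. This settles (a). For $t=0$ the two numbers agree, and the values at different points are independent linear functions on the space of admissible tensors. So $\Phi$ imposes one more condition, which settles (c).

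A double point has $2\nu-1$ parameters. Degeneracy along $v$ is a linear condition on the tensors having $x$ as a solution, and it suffices to show that its codimension is at least $\nu$. Use bases with $x^j=e_1$ and $v^j=e_2$. Restrict to tensors supported on entries with exactly two indices different from $1$. For them $\A_j(x)=0$, and degeneracy means $\partial_v\A_j(x)\in\C(x^j)^{[p]}$. The covector $\partial_v\A_j(x)$ annihilates $x^j$ and $x$ is nonisotropic, so this says $\partial_v\A_j(x)=0$.

These are $\nu$ equations, indexed by $j\leq q$ and $i\geq2$. They involve disjoint nonempty sets of entries, except when $q=k$ and $i=2$. Those $k$ equations read $\sum_{j'\neq j}b_{jj'}=0$, where $b_{jj'}=b_{j'j}$ is the entry with index $2$ in slots $j$ and $j'$. They are independent because $k\geq3$.
\end{proof}

The following estimate is of Vitushkin's type \cite{YC-04}. We give the proof because the dependence on $n$ matters.
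\begin{lemma}[Covering Numbers]\label{lem:cover}
Let $\mathcal X$ be a coordinate projection of a real algebraic set defined by polynomials of bounded degree in at most $Cn$ variables. If $\dim\mathcal X\leq d$ and $0<\epsilon<1$, then the points of $\mathcal X$ of norm at most $C\sqrt n$ are covered by $C^n\epsilon^{-d}$ cubes of side $\epsilon$.
\end{lemma}
\begin{proof}
Translate the $\epsilon$-grid generically, so that its flats of codimension greater than $d$ miss $\mathcal X$. In a closed cell that meets $\mathcal X$, take a face of least dimension that meets $\mathcal X$. Its affine hull is a flat of codimension at most $d$. Its relative interior contains a whole connected component of the intersection of $\mathcal X$ with this flat. That component determines the face, and a face lies in at most $C^n$ cells. Counting near each unit cell of the ball, only $C^n\epsilon^{-d}$ flats occur. Finally, a real algebraic set in $\R^N$ given by equations of degree at most $\delta$ has at most $\delta(2\delta-1)^{N-1}$ components \cite{M-64}. So each flat contributes at most $C^n$ components.
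\end{proof}

\begin{theorem}[Robust Nondegeneracy]\label{thm:main}
Fix $k\geq3$, one of the cases (S), (N), (T), and a nonzero complex polynomial $\Phi$ in $s$ variables. Let $\A$ be as in Definition~\ref{def:model}. There are $C,c>0$, depending only on $k,p,\Lambda,\xi,\Phi$, such that for all large $n$ the following holds with probability at least $1-e^{-cn}$. For every real tensor $\A'$, symmetric in case (S), with $|\A'-\A|\leq e^{-Cn}$:
\begin{enumerate}
\item[(a)] no complex solution of \eqref{eq:system} is isotropic;
\item[(b)] every complex solution is nondegenerate;
\item[(c)] $\Phi(\sigma_1,\dots,\sigma_s)\neq0$ whenever $\sigma_1,\dots,\sigma_s$ are values of $s$ distinct solutions.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $K$ be a large constant. Work on $\mathcal G$ and on the events of Propositions~\ref{prop:spread} and \ref{prop:nonres} for all $r\leq\max(4,2s)$. Suppose that some $\A'$ with $|\A'-\A|\leq e^{-2Km}$ violates the conclusion. Adding conjugates, we get a configuration of one of the three types. Here we use that a degenerate real solution is degenerate along a real vector.

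Represent the configuration by a datum. The columns of $X^j$ span the real part $U_j$ of the span of its $j$th vectors. As $X^j$ is spread, the configuration is independent. Replace $X^j$ by $\sqrt n$ times an orthonormal basis of $U_j$ in column echelon form; such a basis is unique up to signs. This multiplies $X^j$ by a bounded matrix with bounded inverse. So the new $\mathbf X$ is $c$-spread and $(L,ce^{Km})$-nonresonant.

Fix the type, the length, the permutation induced by conjugation and the pivot positions. There are at most $n^C$ choices. Let $\tilde{\mathcal X}$ be the set of all pairs $(\mathbf X,\cS')$ such that $\cS'$ is real and symmetric, its block has an independent configuration with these features, and $\mathbf X$ is an echelon frame of it as above. Let $N=\dim\operatorname{S}(\otimes^k\R^m)$. By Lemma~\ref{lem:dimension}, the complex pairs of a list and a tensor $\cS'$ form a set of dimension at most $N-1$. Our real pairs lie in the fixed locus of an antiholomorphic involution, so their real dimension is at most $N-1$. Each has finitely many frames. Thus $\dim\tilde{\mathcal X}\leq N-1$.

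Let $\mathcal X$ be the image of $\tilde{\mathcal X}$ under $(\mathbf X,\cS')\mapsto(\mathbf X,J_{\cS'}(\mathbf X))$. The vectors of the configuration are the columns of $X^jG_j$ for invertible complex $r\times r$ matrices $G_j$. The left sides of \eqref{eq:system}, and their derivatives along $v$, are polynomials in the $G_j$ and the jet. Hence the fibers of $\tilde{\mathcal X}\to\mathcal X$ are affine spaces of dimension $N-h$, and
\[
\dim\mathcal X\leq h-1 .
\]

The set $\mathcal X$ satisfies the hypothesis of Lemma~\ref{lem:cover}. The variables are $\mathbf X$, $J$, the $G_j$ and boundedly many scalars: multipliers, proportionality factors, and inverses of the quantities required to be nonzero. The equations express the echelon frame, the symmetry in \eqref{eq:image}, the system \eqref{eq:system} with its linearization for double points, the action of conjugation, and the condition defining the type. All have bounded degree.

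Put $\epsilon=e^{-Km}$, and cover the relevant part of $\mathcal X$ by $C^n\epsilon^{-(h-1)}$ cubes. In each cube choose, if there is one, a point $(\mathbf X^0,J^0)$ of $\mathcal X$ with $\mathbf X^0$ spread and nonresonant as above. By \eqref{eq:lip}, our violation implies
\[
|J_\cS(\mathbf X^0)-J^0|\leq C\epsilon\sqrt m
\]
for one of these deterministic points. By Proposition~\ref{prop:smallball}, this has probability at most
\[
C^n\epsilon^{-(h-1)}\cdot C^m(C\epsilon)^h\leq C^ne^{-Km}.
\]
The last constant $C$ depends on neither $K$ nor $L$. Choose $K$ so that the bound is at most $e^{-n}$.
\end{proof}

The failure probability has the right order. Let $\mathcal M=0$ and let $\xi$ have an atom. With probability at least $e^{-Cn}$, all entries with at least $k-1$ indices in $\{1,2,3\}$ equal this atom. Then every tuple of nonzero vectors supported on $\{1,2,3\}$ with coordinate sum zero is a solution, and these solutions are degenerate.

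\section{Singular Vector Tuples and Z-Eigenvectors}\label{sec:singular}
In this section we take case (T), or case (S) with $p=1$. The tensor $\A$ is as in Definition~\ref{def:model} and $n$ is large. Put $f(x)=\langle\A,x^1\otimes\dots\otimes x^k\rangle$ on $(\mathbb S^{n-1})^q$, and let $\operatorname{Crit}f$ be its set of critical points.

\begin{theorem}[Hessians and Error Bound]\label{thm:hessian}
With probability at least $1-e^{-cn}$:
\begin{enumerate}
\item at every critical point, all eigenvalues of $\Hess f$ have modulus at least $e^{-Cn}$;
\item $\dist(x,\operatorname{Crit}f)\leq e^{Cn}|\grad f(x)|$ for all $x\in(\mathbb S^{n-1})^q$;
\item the best rank one approximation of $\A$, symmetric in case (S), is unique;
\item in case (T), the hyperdeterminant of $\A$ is nonzero, and the number of complex singular vector tuples is the generic number of Friedland and Ottaviani \cite{FO-14}.
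\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\Phi=\sigma_1$ and with $\Phi=\sigma_1^2-\sigma_2^2$, and let $\delta$ be the smaller of the two radii. Adding $t\,x^1\otimes\dots\otimes x^k$ to a tensor keeps a critical point $x$ critical. It shifts the Hessian there by $-tI$ in case (T) and by $-ktI$ in case (S). This proves (1).

For any $x$, put $g=\grad f(x)$. Subtracting a constant multiple of $\sum_jx^1\otimes\dots\otimes g^j\otimes\dots\otimes x^k$ makes $x$ critical, and changes the tensor and the Hessian by at most $C|g|$. If $|g|\leq c\delta$, the same argument shows that all eigenvalues of $\Hess f(x)$ have modulus at least $\delta/2$. In normal coordinates at $x$ the third derivatives of $f$ are $O(\sqrt n)$. So if $|g|\leq c\delta^2/\sqrt n$, the Newton--Kantorovich theorem gives a critical point within $C|g|/\delta$ of $x$. For larger $|g|$, (2) holds because the diameter is bounded.

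Assertion (3) holds because distinct solutions have distinct squared values. The hyperdeterminant vanishes exactly when $\A_j(x)=0$ for all $j$ at some $x\in\mathbb P$ \cite{GKZ-94}, which we have excluded. Finally, the solutions are the zeros of a section of a vector bundle whose top Chern number is the generic count \cite{FO-14}, and all these zeros are simple.
\end{proof}

By (2), $|f(x)-f(x_*)|\leq e^{Cn}|\grad f(x)|^2$ for a nearest critical point $x_*$. This is the \L ojasiewicz inequality with exponent $\frac12$ on which the linear convergence in \cite{HL-18} rests, now with a bound for its constant.

At the best rank one approximation much more is true. Let $\varrho$ be the least modulus of an eigenvalue of $\Hess f$ at a global maximizer of $|f|$.
\begin{theorem}[Best Rank One Approximation]\label{thm:best}
For every $t>0$,
\[
\Pr\big(\varrho\leq t/\sqrt n\big)\leq C\big(t+n^{-(k-2)/3}\big).
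\]
Hence, outside an event whose probability has this bound, the Hessian at the best rank one approximation has condition number at most $Cn/t$.
\end{theorem}
\begin{proof}
We may assume $n^{-(k-2)/3}\leq t\leq1$. Choose measurably a maximizer $x$ and a unit eigenvector $v$ of the Hessian that attain $\varrho$. Let $\varsigma=\pm1$ satisfy $\varsigma f(x)=|f(x)|$. Write $\varsigma f(y)=\sum_Ia_Iw_I(y)$, summing over the independent entries. Let $f_I$ be the function obtained when the noise $\xi_I$ is replaced by a new copy $\xi'_I$, and put
\[
\Gamma_I=\max|f_I|-\max|f|-(\xi_I'-\xi_I)w_I(x).
\]
For every $y$,
\begin{equation}\label{eq:gamma}
\Gamma_I\geq\varsigma\big(f(y)-f(x)\big)+(\xi'_I-\xi_I)\big(w_I(y)-w_I(x)\big).
\end{equation}
In particular $\Gamma_I\geq0$. Since $f_I$ and $f$ have the same law,
\begin{equation}\label{eq:sumgamma}
\sum_I\E\,\Gamma_I=\E\sum_I\xi_Iw_I(x)\leq\E\|\mathcal W\|\leq C\sqrt n .
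\end{equation}

Suppose that $\varrho\leq t/\sqrt n$, and that $\mathcal G$ and the event of Proposition~\ref{prop:spread} for $r=2$ hold. By the shift in the previous proof, $(x,v)$ is a double point of a tensor within distance $1$ of $\A$. So each plane spanned by $x^j,v^j$ has a spread frame $X^j$. Let $x(\theta)$ be the geodesic with initial velocity $v$. The derivative of $x^1(\theta)\otimes\dots\otimes x^k(\theta)$ at $0$ has norm at least $1$. Its entries are therefore $n^{-k/2}\psi(X^1_{i_1},\dots,X^k_{i_k})$ for a multilinear form $\psi$ with $|\psi|\geq c$. Using spread in one slot after another, at least $cn^k$ of them have modulus at least $cn^{-k/2}$.

The Taylor remainder of this curve of tensors has norm $O(\theta^2)$. So for each small $\theta>0$ there are $cn^k$ indices $I$ for which the two numbers $w_I(x(\pm\theta))-w_I(x)$ have opposite signs and modulus at least $c\theta n^{-k/2}$. The two losses $\varsigma(f(x)-f(x(\pm\theta)))$ are nonnegative, and their sum is at most $\varrho\theta^2+C\sqrt n\,\theta^4$. Choose the favorable sign in \eqref{eq:gamma}. For these indices,
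\[
\E(\Gamma_I\mid\A)\geq c\theta n^{-k/2}-\varrho\theta^2-C\sqrt n\,\theta^4 .
\]
Take $\theta=c_2n^{(1-k)/2}/t$ with $c_2$ small. Since $t^3\geq n^{2-k}$, the first term dominates, and $\sum_I\E(\Gamma_I\mid\A)\geq c\sqrt n/t$. By \eqref{eq:sumgamma} this has probability at most $Ct$. The last assertion follows since $\|\Hess f\|\leq C\sqrt n$ on $\mathcal G$.
\end{proof}

\section{Eigenvalues and Eigenvectors}\label{sec:eigen}
The generic counts of Qi \cite{Q-05} and of Cartwright and Sturmfels \cite{CS-13} also hold on a whole ball around $\A$.
\begin{theorem}[Robustly Generic Spectrum]\label{thm:spectrum}
Let $\A$ be as in Definition~\ref{def:model}, in case (S) or (N), and let $n$ be large. With probability at least $1-e^{-cn}$, every real $\A'$, symmetric in case (S), with $|\A'-\A|\leq e^{-Cn}$ has:
\begin{enumerate}
\item exactly $n(k-1)^{n-1}$ distinct eigenvalues, all nonzero, each with a single eigenvector up to scaling, which is nondegenerate;
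\item exactly $((k-1)^n-1)/(k-2)$ E-eigenvectors up to scaling, all nonisotropic and nondegenerate.
\end{enumerate}
\end{theorem}
\begin{proof}
The solutions are the zeros of a section of the bundle $\mathcal O(k-1)^n/\mathcal O(k-1-p)$ on $\C\mathbb P^{n-1}$, where the subbundle is embedded by $x^{[p]}$. By Theorem~\ref{thm:main} all zeros are simple. Their number is thus the coefficient of $z^{n-1}$ in $(1+(k-1)z)^n/(1+(k-1-p)z)$, which is $\sum_{i=0}^{n-1}(k-1)^ip^{n-1-i}$. Take $p=1$ for (2). For (1) take $p=k-1$, where the value of a solution is its eigenvalue, and use $\Phi=\sigma_1$ and $\Phi=\sigma_1-\sigma_2$.
\end{proof}
In particular the Jacobian of $\A'x^{k-1}-\lambda x^{[k-1]}$ with respect to $x$ has rank $n-1$ at every eigenpair, which is nondegeneracy in the sense of \cite{H-21}.

\section{Conclusions}\label{sec:final}
For cubical tensors of fixed order $k\geq3$ and large dimension, the generic nondegeneracy of \cite{HL-18,H-21} holds with exponentially high probability under discrete noise, and with the margin $e^{-Cn}$. The proof converts a dimension count into a probability estimate without passing through the degree of a discriminant.

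Several questions remain. We have not determined the best constants $C$ and $c$, nor shown that the least Hessian eigenvalue over all critical points is typically exponentially small. The assumption $\|\mathcal M\|=O(\sqrt n)$ enters through \eqref{eq:lip}; it excludes strong signals and noise with nonzero mean. Sparse noise and formats with unequal dimensions are also not covered. Finally, it would be useful to extend the polynomial bound of Theorem~\ref{thm:best} to the critical point that the power method reaches from a given start.

\end{document}
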